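# Two Treatment Levels or Three? Minimax Inference for Interaction in High-dimensional Poisson Mediation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existing test for treatment–mediator interaction in high-dimensional Poisson regression requires sparsity $k\ll\sqrt n/\log p$. We ask whether the number of treatment levels changes what is possible, and find a sharp dichotomy when the mediator noise is independent of the treatment. With two levels, the smallest detectable interaction has squared size $\min(k\log p/n,1)$. With three or more levels it is $\min(k\log p/n,n^{-1/2})$. The rate $n^{-1/2}$ is attained by a finite-sample valid test that needs no sparsity, no bounded linear predictor and no measurement of the mediators. We also determine the minimax risk for estimating the size of the interaction. A third level extends root-$n$ estimation from $k\log p\lesssim\sqrt n$ to $k\log p\le n^{1-\varepsilon}$, and no further. Without sparsity, testing remains root-$n$ while the optimal estimation error decays more slowly than every power of $n$.

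## 1 Introduction

Mediation studies often pair a count outcome with far more candidate mediators than subjects. The usual product formula for the indirect effect presumes that the treatment does not modify the effect of the mediators, so this presumption has to be checked first.

Rakshit and Guo (2024) study this problem with $n$ independent observations from the model
$$y\mid M,T\sim \mathrm{Poisson}(e^{\eta}),\qquad \eta=M^\top\beta_0+T\beta_1+TM^\top\beta_2,\qquad M=\gamma T+E. \tag{1}$$
Here $T$ is a scalar treatment and $M\in\mathbb R^p$ contains the mediators. Write $\eta=X^\top\beta$ with $X=(M^\top,T,TM^\top)^\top$. Let $\Sigma=\mathbb EXX^\top$, and let $G$ index the last block of $X$. They test $H_0:\beta_2=0$ by debiasing an estimator of
$$Q=\beta_G^\top\Sigma_{G,G}\beta_G=\mathbb E(TM^\top\beta_2)^2. \tag{2}$$
Their guarantee requires $k\log p\,(\log n)^{3/2}\ll\sqrt n$, where $k$ is the sparsity of $\beta$. Their critical value is at least of order $n^{-1/2}$.

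The treatment is continuous in their simulations and binary in their data analysis, and their theory makes no distinction between the two. We ask how well the interaction can be tested and estimated, and whether the answer depends on the number of values that $T$ takes.

### 1.1 Main Results and Contributions

Put $d=k\log p$. We keep the sub-Gaussian design and the bound $|\eta|\le B$ used by Rakshit and Guo. We take $T$ to be bounded, with known law, and independent of $E$. For $p$ large relative to $k$, as specified in Section 3, the answers are as follows.

| | Two levels | Three or more levels |
|---|---|---|
| Smallest detectable $Q$ | $\min(d/n,1)$ | $\min(d/n,n^{-1/2})$ |
| $Q$ is root-$n$ estimable if and only if | $d\lesssim\sqrt n$ | $d\le n^{1-\varepsilon}$ for some $\varepsilon>0$ |
| Estimation error at $d=n/(\log n)^\kappa$, $\kappa>1$ | $(\log n)^{-\kappa}$ | $n^{-(1-1/\kappa)/2+o(1)}$ |
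| Estimation error without sparsity | constant | $\tanh(B/2)^{(1+o(1))\log n/\log\log n}$ |

There are three contributions.

1. We construct a test from the pairs $(T_i,y_i)$ alone. It detects interactions of size $n^{-1/2}$ for arbitrary $p$ and arbitrary dense coefficients, under moment conditions (Theorem 1).
2. We prove upper and lower bounds for every entry of the table (Theorems 2 and 3). They show that at high sparsity, testing is much easier than estimating $Q$.
3. Rakshit and Guo assume only that $E$ is uncorrelated with $T$. We show that in this larger model the two-level rates are minimax for every treatment law (Proposition 2). The gain therefore needs both a third level and a restriction on how the mediator noise depends on the treatment.

### 1.2 Related Work

In sparse linear regression with unknown design covariance, the rate $n^{-1/2}+k\log p/n$ is minimax for one coefficient and for the explained variance (Cai and Guo, 2017, 2020). Bo, Ghassami and Mukherjee (2024) treat high-dimensional mediation with interactions under a linear link. Chen, Liu and Mukherjee (2024) avoid sparsity in generalized linear models with $p\asymp n$, mainly when the covariance is known.

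The two detection rates in the table resemble those of Ingster, Tsybakov and Verzelen (2010) for the global null in a linear model with unknown and known noise variance. Hung (2026) gives a dimension-free test of the global null in generalized linear models that uses only the responses. Our null is much larger than the global null, because it leaves $\beta_0$, $\gamma$ and the law of $E$ unspecified.

Detecting an interaction through the conditional variance is a classical idea for linear models (Breusch and Pagan, 1979; Paré et al., 2010). Hermann and Holzmann (2023) show that three support points identify the covariance of random coefficients in a linear model. We use this identity for estimation. It cannot give our test, since Theorem 3 shows that without sparsity the corresponding variance is not estimable from counts at any polynomial rate.

Our higher-order correction is a Poisson instance of the orthogonalization of Bonhomme, Jochmans and Weidner (2024). Factorial moments, polynomial approximation and moment matching are used as in Jiao et al. (2015) and Wu and Yang (2016). Ali (2026) obtains a rate of the same form as the last entry of the table, for latent proportions in Poisson mixtures. Our lower bounds combine moment matching with a sparse version of the hidden-direction construction of Diakonikolas, Kane and Stewart (2017). To our knowledge, the test, the dichotomy and the dependence of the estimation risk on sparsity are new.

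### 1.3 Organization and Notation

Section 2 constructs the procedures and Section 3 states their guarantees. Section 4 draws consequences for mediation studies. Section 5 discusses limitations, and Section 6 contains the proofs.

A *level* of $T$ is a point of its support, so a continuous treatment has infinitely many. We write $\mu=e^\eta$, $\epsilon=y-\mu$ and $\mathrm{poi}(y;\mu)=e^{-\mu}\mu^y/y!$. Positive constants $c,C$ may change from line to line. They depend on the constants in the assumptions, on the law of $T$ and, where relevant, on $\alpha$. They never depend on $n$, $p$ or $k$.

## 2 Inference for the Interaction Functional

Substituting the mediator equation into (1) gives
$$\eta=m(T)+U+TW,\qquad U=E^\top\beta_0,\quad W=E^\top\beta_2. \tag{3}$$
Here $m(t)=m_1t+m_2t^2$, with $m_1=\beta_1+\gamma^\top\beta_0$ and $m_2=\gamma^\top\beta_2$. If $E$ is centered and independent of $T$, then
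$$Q=\mathbb ET^2\,\mathbb EW^2+m_2^2\,\mathbb ET^4. \tag{4}$$
We scale $T$ so that $|T|\le1$. If $T$ has at least three levels, there is a unique quadratic polynomial $q$ with
$$\mathbb Eq(T)=\mathbb E[Tq(T)]=0,\qquad \mathbb E[T^2q(T)]=1.$$
Averaging a function of $T$ against $q$ measures its curvature.

### 2.1 Testing without the Mediators

Let $o_\theta(t)=\theta_1t+\theta_2t^2$ be a trial offset, with $\theta\in\Theta=[-\bar\theta,\bar\theta]^2$. The constant $\bar\theta$ is chosen to bound the coefficients of every quadratic $m$ with $\mathbb Em(T)^2\le B^2$.

Under $H_0$, some offset makes $\eta-o_\theta(T)$ independent of $T$. At that offset, $\mathbb E[q(T)g(\eta-o_\theta(T))]=0$ for every bounded $g$.

Under the alternative, put $Z_t=m(t)-o_\theta(t)+U+tW$. Then
$$\frac{d^2}{dt^2}\mathbb Eg(Z_t)=\mathbb E\big[g''(Z_t)\{W+m'(t)-o_\theta'(t)\}^2\big]+2(m_2-\theta_2)\,\mathbb Eg'(Z_t). \tag{5}$$
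For convex $g$ the first term reveals $W$, but the second term may cancel it. We therefore use two functions, an increasing $g_+$ and a decreasing $g_-$, both convex over the bulk of the distribution. Whatever the offset, the second term is nonnegative for one of them.

These quantities can be estimated without bias because $\mathbb E[(1-\lambda)^y\mid\eta]=\exp(-\lambda e^\eta)$. Lemma 1 below supplies suitable finite sums
$$g_\pm(z)=\sum_l c_l^\pm\exp(-\lambda_le^z),\qquad 0<\lambda_l\le e^{-2\bar\theta}. \tag{6}$$
Define
$$A_\pm(\theta)=\frac1n\sum_{i=1}^n q(T_i)\sum_l c_l^\pm\big(1-\lambda_le^{-o_\theta(T_i)}\big)^{y_i},\qquad D=\max_{|t|\le1}|q(t)|\cdot\max_\pm\sum_l|c_l^\pm|.$$
The test is
$$\phi_\alpha=\mathbf 1\Big\{\min_{\theta\in\Theta}\max\{A_+(\theta),A_-(\theta)\}>D\sqrt{2\log(2/\alpha)/n}\Big\}. \tag{7}$$

### 2.2 Estimation of $Q$

We start from the penalized estimator
$$\widehat\beta\in\arg\min_b\ \frac1n\sum_{i=1}^n\big(e^{X_i^\top b}-y_iX_i^\top b\big)+\lambda\|b\|_1,\qquad \lambda=A\sqrt{\log p/n}, \tag{8}$$
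where $A$ is a large constant. In this subsection it is computed on the first half of the sample, and $\mathbb P_2$ denotes the average over the second half.

**Any treatment law.** We use a variant of the reweighted estimator of Rakshit and Guo. Let $\widetilde X$ be $X$ with the entries outside $G$ set to zero, and let $Z=\widetilde X^\top\widehat\beta$. Using only $\widehat\beta$ and the covariates, choose weights $w_i$ such that
$$\|\mathbb P_2(wX-Z\widetilde X)\|_\infty\le A\sqrt{\log p/n},\qquad \mathbb P_2w^4\le A. \tag{9}$$
Take $w=0$ if (9) is infeasible. The estimator is
$$\widehat Q_{\rm rw}=\mathbb P_2\big[Z^2+2w(ye^{-X^\top\widehat\beta}-1)\big], \tag{10}$$
truncated to a fixed interval containing all possible values of $Q$.

**Three or more levels.** By (3),
$$\mathbb EW^2=\mathbb E[q(T)\eta^2]-\mathbb E[q(T)m(T)^2].$$
Also, $(m_1,m_2)$ is a known linear function of $(\mathbb E[T\eta],\mathbb E[T^2\eta])$. Hence $Q$ is a known polynomial in three averages,
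$$\mathbb E[\omega(T)f(\mu)],\qquad (\omega,f)\in\{(t,\log),\ (t^2,\log),\ (q,\log^2)\}. \tag{11}$$

For a polynomial $P(x)=\sum_j a_jx^j$, put
$$P^\circ(y)=\sum_j a_j\,y(y-1)\cdots(y-j+1),$$
so that $\mathbb E[P^\circ(y)\mid\mu]=P(\mu)$. Let $\widehat\eta$ be $X^\top\widehat\beta$ truncated to $[-B,B]$. Let $P$ be the Taylor polynomial of $f$ of degree $L$ at $e^{\widehat\eta}$. We estimate each average in (11) by $\mathbb P_2[\omega(T)P^\circ(y)]$, truncated to a fixed interval containing its possible values. Substitution gives an estimator $\widehat Q_L$.

Without sparsity, we instead take $P$ to be the Chebyshev expansion of $f$ on $[e^{-B},e^B]$, truncated at degree $L$. The resulting estimator $\widetilde Q_L$ does not use the mediators.

## 3 Theoretical Properties

Throughout, $T$ has a fixed, known, nondegenerate law on $[-1,1]$. Let $\mathcal P$ be the set of laws of the form (1) that satisfy the following two conditions.

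**(A1)** $\|\beta\|_0\le k$ and $|X^\top\beta|\le B$ almost surely. The eigenvalues of $\Sigma$ lie in $[c_0,C_0]$. For all $u$ and all $a\ge2$, $\|u^\top X\|_{L^a}\le K\sqrt a\,\|u\|_2$.

**(A2)** $E$ is centered and independent of $T$.

Condition (A1) is condition (C1) of Rakshit and Guo. It implies $\|\beta\|_2^2\le B^2/c_0$, and so $Q\le C$. We take $1/c_0$, $C_0$ and $K$ large enough in terms of the law of $T$, so that nearly standard Gaussian mediators are allowed. Except in Lemma 1 and Theorem 1, we also assume that $n$ is large and that the following holds.

**(A3)** $k\ge2$, $p\ge n$, and $\min(k,n)\le p^\nu$ for a fixed $\nu<1/2$.

The last inequality is used only in the lower bounds, as in Cai and Guo (2020). It allows a fully dense $\beta$ once $p\ge n^{1/\nu}$.

We need the usual rate for (8) up to $d\asymp n$. This is a result of the type given by Negahban et al. (2012), and we include a proof under (A1).

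**Proposition 1.** *Suppose that (A1) holds and $d\le cn$ for a small constant $c$. With probability at least $1-Cn^{-2}$,*
$$\|\widehat\beta-\beta\|_2^2\le C_2\,d/n,\qquad \|\widehat\beta-\beta\|_1\le Ck\sqrt{\log p/n}. \tag{12}$$

### 3.1 Guarantees for Testing

A nonconstant function of the form (6) is bounded, so it cannot be convex on the whole line. Convexity on average is enough.

**Lemma 1.** *For any $B_1,K_2,\bar\theta>0$ there are functions $g_\pm$ of the form (6) such that*
$$\mathbb E[g_\pm''(Z)V^2]\ge2\,\mathbb EV^2,\qquad \pm\,\mathbb Eg_\pm'(Z)\ge0$$
*for all random pairs $(Z,V)$ with $\mathbb EZ^2\le B_1^2$ and $\|V\|_{L^4}\le K_2\|V\|_{L^2}<\infty$.*

**Theorem 1.** *Let $T$ have at least three levels. Suppose that, given $(T,U,W)$, the outcome is Poisson with log-mean $\eta=m(T)+U+TW$. Assume that $m$ is any polynomial of degree at most two, that $(U,W)$ is centered and independent of $T$, and that*
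$$\mathbb E\eta^2\le B^2,\qquad \|W\|_{L^4}\le K_1\|W\|_{L^2}.$$
*The functions $g_\pm$ can be chosen, depending only on $B$, $K_1$ and the law of $T$, so that the following hold for every $n$.*

*(a) If $W=0$, then $\mathbb P(\phi_\alpha=1)\le\alpha$.*

*(b) If $\mathbb EW^2\ge C\sqrt{\log(2/\alpha)/n}$, then $\mathbb P(\phi_\alpha=0)\le\exp\{-n(\mathbb EW^2)^2/(8D^2)\}$.*

Neither $p$ nor $k$ appears in Theorem 1. It covers Gaussian mediators, for which the bound on $\eta$ in (A1) fails. The next theorem shows that measuring the mediators cannot improve its rate once $d\ge\sqrt n$, and that no comparable test exists with two levels.

**Theorem 2.** *Fix $\alpha\in(0,1/4)$ and put*
$$\rho_n=\begin{cases}\min(d/n,1)&\text{if $T$ has two levels},\\ \min(d/n,n^{-1/2})&\text{if $T$ has at least three levels}.\end{cases}$$

*(a) Some test has level $\alpha$ over the laws in $\mathcal P$ with $\beta_2=0$, and has power at least $1-\alpha$ at every law in $\mathcal P$ with $Q\ge C\rho_n$.*

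*(b) Every test of level $\alpha$ has power at most $2\alpha$ at some law in $\mathcal P$ with $Q\ge c\rho_n$.*

### 3.2 Guarantees for Estimation of $Q$

Let $\mathcal R_n=\inf_{\widehat Q}\sup_{\mathcal P}\mathbb E(\widehat Q-Q)^2$. Define $\bar\ell$ by $\bar\ell^{\,\bar\ell}=n$, so that $\bar\ell\sim\log n/\log\log n$.

**Theorem 3.**

*(a) If $T$ has two levels, then $\mathcal R_n\asymp n^{-1}+\min(d/n,1)^2$.*

*(b) If $T$ has at least three levels and $d\le n/\bar\ell$, then*
$$\frac{(c\ell)^\ell}{n}\le\mathcal R_n\le\frac{(C\ell)^\ell}{n},\qquad \ell=\frac{\log n}{\log(n/d)}.$$
*The upper bound is attained by $\widehat Q_L$ with $L=\lfloor\ell\rfloor$.*

*(c) If $T$ has at least three levels and $d\bar\ell/n\to\infty$, then*
$$\mathcal R_n=\tanh(B/2)^{(2+o(1))\bar\ell}.$$
*The upper bound holds for every $k$ and is attained by $\widetilde Q_L$ with a suitable $L\sim\bar\ell$.*

In (b), $n\mathcal R_n$ stays bounded exactly when $\ell$ does, that is, when $d\le n^{1-\varepsilon}$ for some fixed $\varepsilon>0$. For $d=n/(\log n)^\kappa$ with $\kappa>1$ we have $\ell^\ell=n^{1/\kappa+o(1)}$. Thus the power of the logarithm in the sparsity determines the power of $n$ in the risk. Between (b) and (c), the proof gives $\log(1/\mathcal R_n)\asymp\bar\ell$ for all $d\ge n/\bar\ell$.

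## 4 Application to Mediation Analysis

**Choice of design.** With a binary treatment, a weak combination of many mediators can have opposite effects in the two arms while both outcome distributions stay unchanged. Detecting this interaction requires finding the combination, which is impossible below size $d/n$. With three arms, the variance of $U+tW$ cannot be constant in $t$ unless $W=0$. Assigning any fixed fraction of subjects to a third dose therefore changes the minimax rates. The maltreatment indicator in the data analysis of Rakshit and Guo falls under the harder, binary case.

**Robustness of the test.** With exactly three arms, every function of $T$ is a quadratic, so Theorem 1 allows an arbitrary main effect of the dose. A multiplicative random effect independent of $(E,T)$ is absorbed into $U$ and the intercept of $m$. The test therefore also covers negative binomial outcomes with an unknown common shape parameter, provided the log-mean including this effect satisfies the second-moment bound.

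**The role of independence.** Condition (A2) says that the treatment shifts the mediators without otherwise changing their distribution. It cannot be weakened to a condition on the mean.

**Proposition 2.** *Replace (A2) by $\mathbb E[E\mid T]=0$, or by the condition that $E$ is centered and uncorrelated with $T$. Then, for every law of $T$, the two-level conclusions of Theorems 2 and 3 hold.*

## 5 Discussion

Under (A2), the square-root sparsity condition is needed for root-$n$ inference on the interaction only when the treatment is binary. A third level removes the condition for testing and relaxes it to nearly linear sparsity for estimation.

The results concern rates, and we have not studied numerical performance. Lemma 1 obtains $g_\pm$ by a density argument, and the constant $D$ may be large. The procedures use the constants in the assumptions, and some use $k$. The bounds in Theorem 3(b) match up to a factor $e^{O(\ell)}$. Good explicit choices of $g_\pm$, adaptation to $k$, and the range $k\gg\sqrt p$ with $p<n^2$ remain open.

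## 6 Proofs

### 6.1 Proof of Proposition 1

**The score.** Let $\tau=\sqrt{n/\log p}$. Fix a coordinate $j$ and write $X_{ij}=u_i+v_i$, where $u_i=X_{ij}\mathbf 1\{|X_{ij}|>\tau\}$. For small $c$,
$$\mathbb Ee^{cu_i^2}\le1+\tau^{-2}\,\mathbb E\big[X_{ij}^2e^{cX_{ij}^2}\big]\le1+C\tau^{-2},\qquad \mathbb Ee^{cv_i^2}\le e.$$
By Markov's inequality, $\|u\|_2^2\le C\log p$ and $\|v\|_2^2\le Cn$ except with probability $2p^{-3}$. A fourth-moment bound for $\sum_i(\epsilon_i^2-\mathbb E\epsilon_i^2)$ gives $\|\epsilon\|_2^2\le Cn$ except with probability $Cn^{-2}$. On these events, $|\sum_i u_i\epsilon_i|\le C\sqrt{n\log p}$.

Since $|v_i|\le\tau$, conditionally on covariates with $\|v\|_2^2\le Cn$ we have
$$\mathbb E\exp\Big(\pm\sum_i v_i\epsilon_i/\tau\Big)\le\exp(e^B\|v\|_2^2/\tau^2)\le p^C.$$
Thus $|\sum_i v_i\epsilon_i|\le C\sqrt{n\log p}$ except with probability $2p^{-3}$. A union bound over $j$ gives $\|n^{-1}\sum_i X_i\epsilon_i\|_\infty\le\lambda/2$ with probability at least $1-Cn^{-2}$.

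**The curvature.** Let $F(x)=\min(x^2,1)$ and $\mathcal U=\{u:\|u\|_2=1,\ \|u\|_1\le4\sqrt k\}$. By (A1) and the Paley–Zygmund inequality, $\mathbb EF(X^\top u)\ge2c_1$ on $\mathcal U$ for some $c_1>0$. Since $F$ is 2-Lipschitz, symmetrization and contraction give
$$\mathbb E\sup_{u\in\mathcal U}\Big|\frac1n\sum_iF(X_i^\top u)-\mathbb EF(X^\top u)\Big|\le C\sqrt{d/n}.$$
By the bounded differences inequality, $n^{-1}\sum_i F(X_i^\top u)\ge c_1$ on $\mathcal U$ with probability at least $1-e^{-cn}$.

For $0<a\le1$ we have $e^{ax}-1-ax\ge ca^2F(x)$. Hence
$$\mathcal D(\delta):=\frac1n\sum_i\mu_i\big(e^{X_i^\top\delta}-1-X_i^\top\delta\big)\ge c\|\delta\|_2^2$$
whenever $\|\delta\|_2\le1$ and $\|\delta\|_1\le4\sqrt k\|\delta\|_2$.

**Conclusion.** Put $\delta=(\widehat\beta-\beta)/\max(1,\|\widehat\beta-\beta\|_2)$, and let $S$ be the support of $\beta$. By convexity, the objective in (8) is no larger at $\beta+\delta$ than at $\beta$. Therefore
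$$0\le\mathcal D(\delta)\le\tfrac32\lambda\|\delta_S\|_1-\tfrac12\lambda\|\delta_{S^c}\|_1.$$
This gives $\|\delta\|_1\le4\sqrt k\|\delta\|_2$, and then $\|\delta\|_2\le C\sqrt{d/n}<1$. So $\delta=\widehat\beta-\beta$, and (12) follows. ∎

### 6.2 Proof of Lemma 1

Fix $h\in C_c^\infty(\mathbb R)$ with $h(x)=e^x$ on $[-1,1]$, and put $h_\pm(z)=h(\pm z/R)$. Both $R^2h_\pm''(z)$ and $\pm Rh_\pm'(z)$ are at least $e^{-1}-C\mathbf 1\{|z|>R\}$. Moreover,
$$\mathbb P(|Z|>R)\le B_1^2/R^2,\qquad \mathbb E[V^2\mathbf 1\{|Z|>R\}]\le K_2^2(B_1/R)\,\mathbb EV^2.$$
For a large $R\ge1$, it follows that
$$\mathbb E[h_\pm''(Z)V^2]\ge\frac{\mathbb EV^2}{4R^2},\qquad \pm\,\mathbb Eh_\pm'(Z)\ge\frac1{4R}.$$
It suffices to find a function of the form (6) whose first two derivatives are uniformly within $1/(8R^2)$ of those of $h_\pm$. Multiplying it by $16R^2$ then gives $g_\pm$.

Let $e_\lambda(z)=\exp(-\lambda e^z)$. The functions $e_\lambda'$ and $e_\lambda''$ vanish at $\pm\infty$. Suppose that finite signed measures $\varsigma_1,\varsigma_2$ on $\mathbb R$ satisfy
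$$\int e_\lambda'\,d\varsigma_1+\int e_\lambda''\,d\varsigma_2=0\qquad\text{for }0<\lambda\le e^{-2\bar\theta}.$$
The left side is analytic on $\operatorname{Re}\lambda>0$, so it vanishes for all $\lambda>0$. Set $\lambda=e^a$, so that $e_\lambda(z)=e_1(z+a)$. Multiply by $e^{i\omega a}$ and integrate over $a$. Since $\int e_1'(z)e^{i\omega z}dz=-\Gamma(1+i\omega)\ne0$, we obtain
$$\int e^{-i\omega z}\,d\varsigma_1-i\omega\int e^{-i\omega z}\,d\varsigma_2=0\qquad\text{for all }\omega\in\mathbb R.$$
Fourier inversion of $h_\pm'$ now gives $\int h_\pm'\,d\varsigma_1+\int h_\pm''\,d\varsigma_2=0$. By the Hahn–Banach and Riesz theorems, $(h_\pm',h_\pm'')$ lies in the uniformly closed span of the pairs $(e_\lambda',e_\lambda'')$ with $0<\lambda\le e^{-2\bar\theta}$. ∎

### 6.3 Proof of Theorem 1

We have $\mathbb E\eta^2=\mathbb Em(T)^2+\mathbb E(U+TW)^2$. So the coefficients of $m$ are bounded by $\bar\theta$, and $\mathbb EU^2+\mathbb EW^2\le C$. Hence there is a constant $B_1$ with $\mathbb EZ_t^2\le B_1^2$ for all $|t|\le1$ and $\theta\in\Theta$. Take $g_\pm$ from Lemma 1 with this $B_1$ and $K_2=K_1+1$.

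Since $\lambda_le^{-o_\theta(T)}\in(0,1]$, each summand of $A_\pm(\theta)$ lies in $[-D,D]$. Its mean is
$$\mathbb EA_\pm(\theta)=\mathbb E[q(T)H_\pm(T)],\qquad H_\pm(t)=\mathbb Eg_\pm(Z_t).$$

**(a)** Choose $\theta$ with $o_\theta=m-m(0)$. Then $H_\pm$ is constant, so both means vanish. By Hoeffding's inequality, each $A_\pm(\theta)$ exceeds the threshold in (7) with probability at most $\alpha/2$.

**(b)** Fix $\theta$. Let $H=H_+$ if $m_2\ge\theta_2$, and $H=H_-$ otherwise. The variable $V=W+m'(t)-o_\theta'(t)$ satisfies $\|V\|_{L^4}\le(K_1+1)\|V\|_{L^2}$ and $\mathbb EV^2\ge\mathbb EW^2$. Formula (5) is valid because $g_\pm'$ and $g_\pm''$ are bounded. By Lemma 1, $H''\ge2\mathbb EW^2$, so $J(t)=H(t)-t^2\,\mathbb EW^2$ is convex on $[-1,1]$.

The polynomial $q$ is a positive multiple of the second monic orthogonal polynomial of $T$. It therefore has two distinct roots in $[-1,1]$. Let $J_0$ be the affine function that agrees with $J$ at these roots. Convexity gives $q\cdot(J-J_0)\ge0$ on $[-1,1]$, while $\mathbb E[q(T)J_0(T)]=0$. Thus $\mathbb E[q(T)J(T)]\ge0$, and
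$$\max_\pm\mathbb EA_\pm(\theta)\ge\mathbb EW^2\qquad\text{for every }\theta\in\Theta.$$

Let $\Xi=\sup_{\theta,\pm}|A_\pm(\theta)-\mathbb EA_\pm(\theta)|$. The summands are $C$-Lipschitz in $\theta$, because $yx(1-x)^{y-1}\le1$ for $x\in[0,1]$ and integers $y\ge1$. Symmetrization and Dudley's entropy bound on the square $\Theta$ give $\mathbb E\Xi\le C/\sqrt n$.

If the constant in (b) is large enough, then $\phi_\alpha=0$ implies $\Xi\ge\mathbb E\Xi+\mathbb EW^2/2$. One observation changes $\Xi$ by at most $2D/n$, so the bounded differences inequality gives the claim. ∎

### 6.4 Proof of Theorem 2

**Upper bounds.** If $d\le cn$, reject when $\|\widehat\beta_G\|_2^2>C_2d/n$. Since $Q\le C_0\|\beta_2\|_2^2$, Proposition 1 shows that both errors are at most $Cn^{-2}$ for alternatives with $Q>4C_0C_2d/n$. If $d>cn$, the alternative $Q\ge C\min(d/n,1)$ is empty for large $C$.

It remains to attain $n^{-1/2}$ with three or more levels. The variable $W=\beta_2^\top M-(\gamma^\top\beta_2)T$ is a linear form in $X$. So (A1) gives
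$$\|W\|_{L^4}\le2Kc_0^{-1/2}\|W\|_{L^2},\qquad \mathbb EW^2\ge c_0\|\beta_2\|_2^2\ge c_0Q/C_0.$$
Theorem 1 therefore applies.

**A construction that hides the mediators.** Let $\varphi$ be the standard normal density on $\mathbb R^2$, and let $s=\lfloor\min(k,n)/2\rfloor$. Take two disjoint blocks of $p'=\lfloor p/2\rfloor$ mediators. For $b=1,2$, let $v_b=s^{-1/2}\mathbf 1_{S_b}$, where the $S_b$ are independent uniform $s$-subsets of the two blocks.

Given a centered density $\pi$ on $\mathbb R^2$, draw $\xi\sim\pi$, $N\sim N(0,I_p)$ and $T$ independently. Set
$$M=E=\xi_1v_1+\xi_2v_2+(I-v_1v_1^\top-v_2v_2^\top)N,\qquad \eta=r\,a(T)^\top\xi. \tag{13}$$
Here $a(t)=a_0+ta_1$, and each of $a_0,a_1\in\mathbb R^2$ has at most one nonzero entry. This is model (1) with $\gamma=0$, $\beta_1=0$, $\beta_0=r(v_1,v_2)a_0$ and $\beta_2=r(v_1,v_2)a_1$. Its sparsity is at most $2s\le k$. Neither $Q$ nor the law of $(T,y)$ depends on $v=(v_1,v_2)$.

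**Lemma 2.** *Suppose that $\pi\le4\varphi$ and $\chi^2(\pi\|\varphi)\le C_1r^2$, and that $\|a(T)\|_2\le2$ and $|\eta|\le B$ almost surely. There is a constant $c_*>0$ such that the following hold whenever $r^2\le c_*\min(d/n,1)$.*

*(i) Every law (13) belongs to $\mathcal P$.*

*(ii) The law of the sample, averaged over $v$, is within $o(1)$ in total variation of a reference law. Under the reference law, the $(T_i,y_i)$ keep their distribution and the $M_i$ are independent $N(0,I_p)$ vectors, independent of them.*

**Proof.** (i) The density of $E$ is at most four times the standard normal density, which gives the moment bound in (A1). By the Cauchy–Schwarz inequality, $\|\mathbb EEE^\top-I\|\le Cr\le1/2$. Up to a permutation, $\Sigma$ is the direct sum of the scalar $\mathbb ET^2$ and the matrix $\mathbb E[(1,T)^\top(1,T)]\otimes\mathbb EEE^\top$. This gives the eigenvalue bounds.

(ii) Let $\bar p(\cdot\mid t)$ be the law of $y$ given $T=t$. Let $P_{x,t}$ be the Poisson law with log-mean $ra(t)^\top x$. The likelihood ratio of one observation against the reference law is $\Lambda_v=\Lambda(v_1^\top M,v_2^\top M;T,y)$, where
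$$\Lambda(x;t,y)=\frac{\pi(x)}{\varphi(x)}\,\frac{P_{x,t}(y)}{\bar p(y\mid t)}.$$
The $\chi^2$ divergence between Poisson laws with means $\mu,\mu'$ is $\exp\{(\mu-\mu')^2/\mu'\}-1$. On the support of $\pi$, this gives $\chi^2(P_{x,t}\|P_{x',t})\le Cr^2\|x-x'\|_2^2$. Write $\mathbb E_0$ for expectation under the reference law. Convexity of $\chi^2$ in its second argument yields
$$\chi:=\mathbb E_0\Lambda_v^2-1\le\chi^2(\pi\|\varphi)+4\,\mathbb E\iint\chi^2(P_{x,T}\|P_{x',T})\,\pi(x)\pi(x')\,dx\,dx'\le Cr^2.$$

Expand $\Lambda(\cdot\,;t,y)$ in products of orthonormal Hermite polynomials. Its constant coefficient is 1. Let $\chi_{ij}$ be the mean square, over $(T,y)$, of the coefficient of degree $(i,j)$. For a second draw $v'$, put $\varrho_b=v_b^\top v_b'\in[0,1]$. Because the blocks are disjoint,
$$\mathbb E_0\Lambda_v\Lambda_{v'}=1+\sum_{(i,j)\ne(0,0)}\varrho_1^i\varrho_2^j\chi_{ij}\le1+(\varrho_1+\varrho_2)\chi.$$

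Each $s\varrho_b$ is hypergeometric. Its moment generating function is at most that of a $\mathrm{Binomial}(s,s/p')$ variable. The second moment of the averaged likelihood ratio of the sample is therefore at most
$$\big(\mathbb Ee^{n\chi\varrho_1}\big)^2\le\exp\{2(s^2/p')e^{n\chi/s}\}\le\exp\{Cp^{2\nu-1+Cc_*}\}.$$
The last step uses $\min(d,n)\le3s\log p$. For small $c_*$ the right side tends to 1. ∎

Let $\varphi_r$ be $\varphi$ conditioned on the box $\{|rx_1|\le B-\sqrt r,\ |rx_2|\le\sqrt r\}$. For small $r$, the complement of the box has probability at most $4r^2/B^2+3r^2$. Hence $\varphi_r\le2\varphi$ and $\chi^2(\varphi_r\|\varphi)\le Cr^2$.

We also use the following identity, valid for a compactly supported signed measure $\varsigma$ on $(0,\infty)$:
$$\sum_{y\ge0}\frac{\big(\int\mathrm{poi}(y;\mu)\,d\varsigma\big)^2}{\mathrm{poi}(y;1)}=\sum_{i\ge0}\frac1{i!}\Big(\int(\mu-1)^i\,d\varsigma\Big)^2. \tag{14}$$
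It follows from $\sum_y\mathrm{poi}(y;\mu)\,\mathrm{poi}(y;\mu')/\mathrm{poi}(y;1)=e^{(\mu-1)(\mu'-1)}$.

**Lower bound for two levels.** Take $\pi=\varphi_r$ and $r^2=c_*\min(d/n,1)$. Let $\iota$ be the affine function equal to $1$ at one level and $-1$ at the other. Compare $a(t)=(1,0)$ with $a(t)=(\iota(t),0)$.

The first choice has $\beta_2=0$, and the second has $Q\ge cr^2$. By symmetry of $\xi_1$, they give the same law of $(T,y)$. By Lemma 2, the two averaged laws are within $o(1)$ in total variation. Every test of level $\alpha$ thus has average power at most $\alpha+o(1)$ over the second family.

**Lower bound for three or more levels.** Take $\pi=\varphi_r$ and $r^2=c\min(d/n,n^{-1/2})$. Compare $a=0$ with $a(t)=(t,0)$. The latter has $Q\ge cr^2$.

Since $\xi_1$ is centered, $|\mathbb E(e^{rt\xi_1}-1)^i|\le C^ir^2$ for every $i\ge1$. By (14), the $\chi^2$ divergence between the two laws of $(T,y)$ is at most $Cr^4$. For small $c$, their $n$-fold products are within $\alpha/2$ in total variation. Lemma 2 completes the proof. ∎

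### 6.5 Proof of Theorem 3

All estimators are bounded after truncation, so events of probability $O(1/n)$ may be ignored. When an estimator uses $\widehat\beta$, we condition on the first half of the sample, assume (12), and write $\delta=\beta-\widehat\beta$.

**Upper bound in (a).** We may assume $d\le cn$, since otherwise the estimator 0 suffices. Put $u=\Sigma^{-1}\mathbb E[Z\widetilde X]$, so that $\|u\|_2\le C$. The weights $w=X^\top u$ satisfy (9) with probability at least $1-C/n$. This follows from Bernstein's inequality for the first constraint and Chebyshev's inequality for the second.

Before truncation,
$$\begin{aligned}\widehat Q_{\rm rw}-Q={}&\{\mathbb P_2(\widetilde X^\top\beta)^2-Q\}-\mathbb P_2(\widetilde X^\top\delta)^2+2\,\mathbb P_2(wX-Z\widetilde X)^\top\delta\\&+2\,\mathbb P_2\big[w(e^{X^\top\delta}-1-X^\top\delta)\big]+2\,\mathbb P_2\big[w\epsilon e^{-X^\top\widehat\beta}\big].\end{aligned}$$
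On the event that (9) is feasible, we bound the five terms in order.

1. The first has mean square $O(1/n)$.
2. The second has mean square $O(\|\delta\|_2^4)$.
3. The third is $O(d/n)$, by (9) and (12).
4. The square of the fourth is at most $C\,\mathbb P_2[(X^\top\delta)^4e^{2|X^\top\delta|}]$, whose mean is $O(\|\delta\|_2^4)$.
5. Given the covariates, the fifth is centered with variance at most $Cn^{-1}(\mathbb P_2e^{4X^\top\delta})^{1/2}$. Its mean square is therefore $O(1/n)$.

The risk is thus at most $C(n^{-1}+d^2/n^2)$. Only (A1) was used.

**Upper bound in (b).** After truncation, $Q$ is a Lipschitz function of the three averages in (11). It is enough to estimate each of them. For a Poisson variable with mean $\mu\le e^B$,
$$\mathbb E\{y(y-1)\cdots(y-j+1)\}^2=\sum_{i\le j}\binom ji^2i!\,\mu^{2j-i}\le C^jj!.$$
Hence, if $P$ has degree at most $L$ and coefficients bounded by $C^L$, then
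$$\mathbb E[P^\circ(y)^2\mid\mu]\le(CL)^L. \tag{15}$$

By Cauchy's estimates, $|f^{(j)}|/j!\le C^{j+1}$ on $[e^{-B},e^B]$. So (15) applies to the Taylor polynomials, and the variance is at most $(CL)^L/n$. Since $|\widehat\eta-\eta|\le|X^\top\delta|$, the Taylor remainder and (A1) bound the squared bias by
$$C^L\big(\mathbb E|X^\top\delta|^{L+1}\big)^2\le(CL)^{L+1}(d/n)^{L+1}.$$
For $L=\lfloor\ell\rfloor\ge1$ we have $(d/n)^{L+1}\le(d/n)^\ell=1/n$. The risk is therefore at most $(C\ell)^\ell/n$.

**Upper bound in (c).** We use Bernstein's theorem (Trefethen, 2013, Theorems 8.1 and 8.2). If a function is bounded and analytic inside the ellipse with foci $\pm1$ and semi-axis sum $R>1$, then its Chebyshev coefficients are $O(R^{-j})$. Its truncated expansion of degree $L$ has uniform error $O(R^{-L})$ on $[-1,1]$.

The affine map from $[e^{-B},e^B]$ to $[-1,1]$ sends the singularity of $f$ at 0 to $-\coth B$. This point lies on the ellipse with $R=\coth(B/2)$. The truncated expansions have monomial coefficients bounded by $C^L$. By (15), for every fixed $R\in(1,\coth(B/2))$,
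$$\mathbb E(\widetilde Q_L-Q)^2\le C_RR^{-2L}+(CL)^L/n.$$
For $L=\lfloor(1-\varepsilon)\bar\ell\rfloor$, the second term is $n^{-\varepsilon+o(1)}$ and is negligible. Letting $\varepsilon\downarrow0$ and $R\uparrow\coth(B/2)$ gives the upper bound.

**Lower bound in (a).** For any law of $T$, take independent random signs as mediators and let $\eta=bTM_1$. Compare $b=B/2$ with $b=B/2+cn^{-1/2}$. The Kullback–Leibler divergence between the samples is bounded, and the values of $Q$ differ by order $n^{-1/2}$. Hence
$$\mathcal R_n\ge c/n. \tag{16}$$
The two-level construction in Section 6.4 gives $\mathcal R_n\ge c\min(d/n,1)^2$.

**Lower bounds in (b) and (c).** We use (13) with $a(t)=(1,t)$, so that $U=r\xi_1$ and $W=r\xi_2$. We will change $\mathbb EW^2$ while preserving the first $j$ moments of $\mu$ at every treatment level at once.

*Step 1: the perturbation.* Fix an integer $j\ge1$ and a width $0<b\le B-\sqrt r$. Let $I=[e^{-b},e^b]$, and let
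$$\Pi_j(z)=\frac1{j!\,|I|^j}\frac{d^j}{dz^j}\big\{(z-e^{-b})(e^b-z)\big\}^j.$$
Up to sign, this is the Legendre polynomial of degree $j$ on $I$. It satisfies $|\Pi_j|\le1$ on $I$ and is orthogonal to all polynomials of lower degree. Put
$$\sigma(x)=\frac r{2b}\Pi_j(e^{rx})\mathbf 1\{|rx|\le b\},\qquad \psi(x)=\frac{3x^2-1}2\,\mathbf 1\{|x|\le1\}.$$
Then $\int\psi=\int x\psi=0$ and $\int x^2\psi=4/15$. Define
$$\pi_0=\varphi_r,\qquad \pi_1(x)=\varphi_r(x)+\zeta\,\sigma(x_1)\psi(x_2),\qquad 0<\zeta\le\zeta_{\max}=\frac b6\,e^{-b^2/(2r^2)}.$$
The perturbation is supported in the box that defines $\varphi_r$, and its absolute value is at most $r\varphi$. Its total mass and both of its first moments vanish. So $\pi_0$ and $\pi_1$ are centered densities that satisfy the conditions of Lemma 2.

*Step 2: separation of the targets.* A change of variables and $j$ integrations by parts give
$$\int\sigma=\frac1{2b}\int_I\frac{\Pi_j(z)}z\,dz=\frac1{2b}\int_I\frac{h(z)^j}z\,dz,\qquad h(z)=\frac{2\cosh b-z-1/z}{2\sinh b}.$$
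The function $h$ is concave and vanishes at the ends of $I$, and $h(1)=\tanh(b/2)$. Therefore $\int_Ih^j\ge|I|\tanh^j(b/2)/(j+1)$. By (4), the two values of $Q$ differ by
$$\Delta=\tfrac4{15}\,\mathbb ET^2\,r^2\zeta\int\sigma\ \ge\ c\,r^2\zeta\,j^{-1}\tanh^j(b/2). \tag{17}$$

*Step 3: closeness of the counts.* Given $T=t$, the difference between the two values of the $l$-th moment of $\mu$ is $\zeta D_l$, where
$$D_l=\frac1{2b}\int_Iz^{l-1}\Pi_j(z)\,dz\cdot\int e^{lrtx}\psi(x)\,dx.$$
The second factor vanishes for $l=0$, and the first vanishes for $1\le l\le j$.

For $l>j$, expand $z^{l-1}$ in powers of $z-1$. Only powers of order at least $j$ contribute, and $|z-1|\le Cb$ on $I$. So the first factor is at most $C^lb^j$ in absolute value. The second factor is at most $C^lr^2$, because $\int\psi=\int x\psi=0$.

It follows that the two values of $\mathbb E[(\mu-1)^i\mid T=t]$ agree for $i\le j$. For $i>j$ they differ by at most $C^i\zeta r^2b^j$.

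Under $\pi_0$, the predictor lies in $[0,B]$ with conditional probability $1/2$. Hence $\bar p(y\mid t)\ge c\,\mathrm{poi}(y;1)$. By (14), the $\chi^2$ divergence between the two laws of $(T,y)$ is at most
$$C\zeta^2r^4b^{2j}\sum_{i>j}\frac{C^i}{i!}\le\zeta^2r^4\Big(\frac{C_3b^2}j\Big)^j. \tag{18}$$

*Step 4: the two-point bound.* Choose the largest $\zeta\le\zeta_{\max}$ for which the right side of (18) is at most $1/n$. By Lemma 2, the two averaged sample laws are within $\frac12\sqrt{e-1}+o(1)<0.7$ in total variation. Le Cam's inequality gives $\mathcal R_n\ge c\Delta^2$. With (17), this becomes
$$\mathcal R_n\ge\frac c{j^2}\tanh^{2j}(b/2)\,\min\Big\{r^4b^2e^{-b^2/r^2},\ \frac1n\Big(\frac j{C_3b^2}\Big)^j\Big\}. \tag{19}$$

*Step 5: choice of parameters.* For (b), the case $\ell<4$ follows from (16). Otherwise take
$$r^2=c_*d/n,\qquad j=\lfloor\ell\rfloor-3,\qquad b=r\sqrt j.$$
Since $\ell\le\bar\ell\le n/d$, we have $b^2\le c_*$, so $b$ is admissible for small $c_*$. Also $\tanh(b/2)\ge cb$.

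With the first entry of the minimum, (19) is at least $(cj)^jr^{2(j+3)}$. With the second, it is at least $(cj)^j/n$. Now $r^{2(j+3)}\ge c_*^\ell(d/n)^\ell=c_*^\ell/n$ and $j>\ell-4$. Hence $\mathcal R_n\ge(c\ell)^\ell/n$. If $d>n/\bar\ell$, the same choices with $n/\bar\ell$ in place of $d$ give $\mathcal R_n\ge c^{\bar\ell}$.

For (c), choose $r\to0$ such that $r^2\le c_*d/n$ and $r^2\bar\ell\to\infty$. Take $b=B-\sqrt r$ and $j=\lceil(1+\varepsilon)\bar\ell\rceil$. The first entry of the minimum in (19) is $e^{-o(\bar\ell)}$, and the second is eventually at least 1. Thus
$$\mathcal R_n\ge\tanh(B/2)^{(2+2\varepsilon+o(1))\bar\ell}$$
for every $\varepsilon>0$. ∎

### 6.6 Proof of Proposition 2

The two-level upper bounds used only (A1), and (16) holds for every law of $T$. It remains to construct indistinguishable families with $Q=0$ and $Q\ge c\min(d/n,1)$.

Let $r^2=c_*\min(d/n,1)$, and let $\pi$ be $\varphi$ conditioned on $\|rx\|_\infty\le B$. Apply (13) with $a=(1,0)$ and with $a=(0,1)$. These choices give the same law of $(T,y)$. By Lemma 2, the two averaged sample laws are within $o(1)$ in total variation.

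In both families, divide the second block of mediators by $1+T/2$. The same transformation is applied to both sets of data, so the distance does not increase. The new mediators have conditional mean zero given $T$. They satisfy (A1), because the scaling factor lies in $[2/3,2]$.

In terms of the new mediators, the first family has $\eta=rv_1^\top M$, so $\beta_2=0$. The second has $\eta=r(1+T/2)v_2^\top M$, so $\beta_2=rv_2/2$ and $Q\ge cr^2$. Both have sparsity at most $2s\le k$. This proves the lower bounds for testing and for estimation. ∎
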